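# Resilient Active Information Gathering with an Exact Attack-Free Planner: From $(1-c)^2$ to $1-c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of mobile robots plans its motion to gather information, and an attacker then removes up to $\alpha$ robots. Schlotfeldt, Tzoumas, Thakur and Pappas showed that, if attack-free planning problems can be solved exactly, the team can secure a fraction $(1-c)^2$ of the optimal worst-case value for every normalized monotone objective of total curvature $c$. The optimality of this bound was later posed as an open problem. We raise it to $1-c$. Our first algorithm solves one attack-free problem exactly, on $\alpha+1$ independent copies of the target. Its guarantee holds for every admissible attack, even against a planner that knows the attack in advance. Our second algorithm needs no copies and attains $(1-\varepsilon)(1-c)$ with at most $1+2\alpha/\varepsilon$ multi-robot calls to the planner used in the earlier work. Both results are tight in the following senses. No larger ratio independent of $\alpha$ is possible in a black-box model, or in deterministic polynomial time with an NP oracle unless the polynomial hierarchy collapses. In the black-box model without copies, $\Omega(\alpha)$ multi-robot calls are necessary for any fixed improvement on $(1-c)^2$.

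## I. Introduction

Many robotic missions ask a team to move so that its measurements are as informative as possible. Examples include:

- *Target tracking:* keep the uncertainty about several moving targets low;
- *Environmental monitoring:* estimate a field, such as the concentration of a pollutant;
- *Mapping:* locate landmarks in an unfamiliar area [3].

In a hostile environment some robots will be disabled, and the others may be unable to replan. The plan must therefore be good for whichever robots survive.

Schlotfeldt, Tzoumas, Thakur and Pappas [1] formulated this problem and reduced it to attack-free planning. Their main theorem assumes an exact attack-free planner and at most $\alpha$ removals. It gives the ratio $(1-c)^2$ for monotone objectives of total curvature $c$, and $\max\{1-\kappa,1/(1+\alpha)\}$ for monotone submodular objectives of curvature $\kappa$. The first bound is the one that applies to the reduction in mean square error, which need not be submodular. The journal version [2] has the same bounds and states, after its Theorem 1, that the optimality of $(1-c)^2$ is open. This paper answers that question.

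**Related work.** Resilient submodular selection under a cardinality constraint is studied in [4]–[6]. Orlin, Schulz and Udwani [4] also give an enumerative reduction to attack-free optimization that loses a factor $1+\alpha$. Under matroid constraints, the greedy method of [7] attains $(1-c)^3$ for monotone objectives without an exact planner. For submodular multi-robot planning, [8] gives bounds in terms of $1-\kappa$, $1/(1+\alpha)$ and the reciprocal of the number of survivors, and [9] shows that independent planning already attains $1-\kappa$. Later work treats communication attacks [10] and connectivity constraints [11]. To our knowledge, $(1-c)^2$ is the best published total-curvature bound in the setting of [1].

Without attacks, $1-c$ is the optimal ratio for algorithms that make polynomially many evaluations of the objective [12]. That limit does not apply here, because the attack-free problem is assumed to be solved exactly.

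Several of our tools come from earlier work. Maximizing total value over partitions of a team is the superadditive cover of cooperative game theory [13]. Our second algorithm starts from the output of the algorithm in [1]. Our hardness reduction uses planted low-value sets in the style of [14], and makes them computable by list decoding, an idea from [15].

**Contributions.** For normalized monotone objectives and an exact attack-free planner, we prove the following.

- (*Ratio $1-c$*) One call on an instance with $\alpha+1$ copies of the target gives a plan that is within a factor $1-c$ of optimal for every possible surviving team simultaneously. For submodular objectives, the factor is at least $1-\kappa+\kappa/(1+\alpha)$ (Theorem 1).
- (*No copies*) Calls on sub-teams of the original instance, as in [1], suffice for the ratio $(1-\varepsilon)(1-c)$. At most $1+2\alpha/\varepsilon$ of them involve several robots (Theorem 2).
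- (*Tightness*) Among bounds independent of $\alpha$, the ratio $1-c$ is optimal in a black-box model. It is also optimal for deterministic polynomial-time algorithms with an NP oracle, unless the polynomial hierarchy collapses. In the black-box model, the linear dependence on $\alpha$ in Theorem 2 is necessary (Theorem 3).

**Notation.** For a set function $g$, write $g(\mathcal X\mid\mathcal A)=g(\mathcal X\cup\mathcal A)-g(\mathcal A)$, and identify $i$ with $\{i\}$. For a vector $w$, write $w(\mathcal R)=\sum_{i\in\mathcal R}w_i$. The robots have a fixed order, and $\mathcal S_{<i}=\{j\in\mathcal S:j<i\}$.

## II. Problem Statement

### A. Basic definitions

We use the model of [1].

*a) Robots.* The team is $\mathcal V$, with $n=|\mathcal V|$. Robot $i$ obeys $x_{i,t}=f_i(x_{i,t-1},u_{i,t-1})$ and has finitely many inputs at each of $T$ steps. A *plan* $u$ assigns an input sequence to each robot. As in the algorithm and analysis of [1], plans are open-loop.

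*b) Target.* The target obeys $y_t=A_{t-1}y_{t-1}+\omega_{t-1}$.

*c) Sensor measurements.* An active robot $i$ measures $z_{i,t}=H_{i,t}(x_{i,t})y_t+v_{i,t}(x_{i,t})$. The initial target state and all noises are independent and have known covariances.

*d) Information objective function.* The objective is a function of the Kalman error covariances $\Sigma_1,\dots,\Sigma_T$. We write $J_u(\mathcal R)$ for its value under plan $u$ when the active robots are $\mathcal R$. It depends only on the inputs of those robots.

Throughout, as in [1], each $J_u$ is *normalized* and *monotone*: $J_u(\emptyset)=0$, and $J_u(\mathcal A)\le J_u(\mathcal B)$ whenever $\mathcal A\subseteq\mathcal B$.

### B. Resilient active information gathering

**Problem 1.** Given an integer $0\le\alpha<n$, find a plan that maximizes
$$\underline J(u)=\min_{\mathcal A\subseteq\mathcal V,\ |\mathcal A|\le\alpha}J_u(\mathcal V\setminus\mathcal A).$$

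Let $J^\star$ be the optimal value, and put
$$k=n-\alpha,\qquad \mu=\min\{1+\alpha,\,k\}.$$
By monotonicity, some worst-case attack leaves exactly $k$ robots.

The attack-free problem $\mathsf P(\mathcal R,0)$ asks for a plan attaining $\mathrm{OPT}(\mathcal R)=\max_uJ_u(\mathcal R)$. This is what a planner could achieve if it knew that the survivors would be $\mathcal R$. The attacker may leave any set of at least $k$ robots, so
$$J^\star\le \mathrm{OPT}(\mathcal R)\qquad\text{whenever }|\mathcal R|\ge k. \tag{1}$$

## III. Algorithms for Resilient Active Information Gathering

### A. Planning for copies of the target

For $m\ge1$, define the *replicated problem*
$$\mathsf P_m(\mathcal R):\qquad \max_{u}\ \max_{\mathcal S_1,\dots,\mathcal S_m}\ \sum_{j=1}^m J_u(\mathcal S_j),$$
where the sets $\mathcal S_j$ partition $\mathcal R$ and may be empty. We call the nonempty parts *groups*.

This is an attack-free information gathering problem of the kind in Section II. Take $m$ independent copies of the target. Give each robot one extra state component, set by its first input, that selects the copy it observes. The Kalman covariances are then block diagonal. Block $j$ is the covariance in the original problem with active set $\mathcal S_j$, so the sum above is a function of the covariances. If $J$ is the reduction in trace or log-determinant, the sum is the same objective for the enlarged target.

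> **Algorithm 1.**
> 1. Solve $\mathsf P_{\alpha+1}(\mathcal V)$.
> 2. Discard the partition and return the plan $u$.

The copies are used only for planning. During the mission, every robot observes the real target.

### B. Planning with sub-teams only

The second algorithm calls the planner only on problems $\mathsf P(\mathcal R,0)$. It maintains a plan $u$, a partition $\Pi$ of $\mathcal V$ into groups, and a benchmark $Z$. The *withdrawal loss* of a set $\mathcal R$ is
$$\ell(\mathcal R)=\sum_{\mathcal S\in\Pi}\big[J_u(\mathcal S)-J_u(\mathcal S\setminus\mathcal R)\big]. \tag{2}$$
Below, $\mathcal S(i)$ denotes the group containing $i$.

> **Algorithm 2** (with parameter $0<\varepsilon<1$).
> 1. *Initialize.* Each robot $i$ solves $\mathsf P(\{i\},0)$ and obtains a value $q_i$. A set $\mathcal L$ of $\alpha$ robots with the largest values keeps these inputs. The others solve $\mathsf P(\mathcal V\setminus\mathcal L,0)$. Let $\Pi$ consist of $\mathcal V\setminus\mathcal L$ and the singletons of $\mathcal L$. Set $Z=J_u(\mathcal V\setminus\mathcal L)$.
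> 2. *Reset the weights.* Set $w_i=J_u(i\mid\mathcal S(i)_{<i})$ for all $i$.
> 3. *Test.* Let $\mathcal R$ be a set of $k$ robots with the smallest weights. If $w(\mathcal R)\ge(1-\varepsilon)Z$, return $u$.
> 4. *Raise the weights.* If $\ell(\mathcal R)\ge(1-\varepsilon/2)Z$, then for each $i\in\mathcal R$ set
> $$w_i\leftarrow\max\big\{w_i,\ J_u\big(i\mid(\mathcal S(i)\setminus\mathcal R)\cup\mathcal S(i)_{<i}\big)\big\},$$
> and go to step 3.
> 5. *Regroup.* Otherwise, solve $\mathsf P(\mathcal R,0)$ and give the robots in $\mathcal R$ the resulting inputs. Remove them from their groups, discard empty groups, and make $\mathcal R$ a new group. With the updated plan, set $Z\leftarrow\min\{Z,J_u(\mathcal R)\}$. Go to step 2.

The plan computed in step 1 is that of [1, Algorithm 1].

### C. Intuition behind the algorithms

The analysis in [1] uses curvature twice. It compares the survivors with the sum of their individual values, and then compares that sum with an optimal team. We use curvature once.

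Suppose the plan and the groups maximize the total group value. Any surviving team $\mathcal R$ could have left its groups and followed its own best plan. This cannot be profitable, so $\mathrm{OPT}(\mathcal R)\le\ell(\mathcal R)$. Both $\ell(\mathcal R)$ and $J_u(\mathcal R)$ are sums of marginal values of the same robots under the same plan, and one use of curvature compares them.

Algorithm 2 looks for profitable regroupings without examining every attack. Each weight is a marginal value observed under the current plan. The $k$ lightest robots either certify the plan, reveal larger marginal values, or give a profitable regrouping.

## IV. Performance Guarantees

### A. Curvature and total curvature

**Definition 1** (Total curvature [12]). The total curvature of $J$ is the least $c\in[0,1]$ such that
$$J_u(i\mid\mathcal A)\ge(1-c)\,J_u(i\mid\mathcal B) \tag{3}$$
for every plan $u$, robot $i$, and sets $\mathcal A,\mathcal B\subseteq\mathcal V\setminus\{i\}$.

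**Definition 2** (Submodularity and curvature [16]). The objective is submodular if $J_u(i\mid\mathcal A)\ge J_u(i\mid\mathcal B)$ for all $u$, $i$ and $\mathcal A\subseteq\mathcal B\subseteq\mathcal V\setminus\{i\}$. Its curvature is then the least $\kappa\in[0,1]$ with $J_u(i\mid\mathcal V\setminus\{i\})\ge(1-\kappa)J_u(i)$ for all $u$ and $i$. In this case $c=\kappa$.

As in [1], these are properties of $J$ as a function of the active robot set. They never compare two different plans. Our approximation proofs use (3) only at the returned plan.

### B. Performance analysis for Algorithms 1 and 2

**Theorem 1** (Performance of Algorithm 1). *Consider an instance of Problem 1 with total curvature $c$. Suppose $\mathsf P_{\alpha+1}(\mathcal V)$ is solved exactly, and let $u$ be the returned plan.*

1. *(Approximation performance) Every $\mathcal R\subseteq\mathcal V$ with $|\mathcal R|\ge n-\alpha$ satisfies*
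$$J_u(\mathcal R)\ge(1-c)\,\mathrm{OPT}(\mathcal R). \tag{4}$$
*If $J$ is also submodular, then*
$$J_u(\mathcal R)\ge\Big(1-\kappa+\frac{\kappa}{\min\{1+\alpha,|\mathcal R|\}}\Big)\mathrm{OPT}(\mathcal R). \tag{5}$$
*In particular, $\underline J(u)\ge(1-c)J^\star$, and $\underline J(u)\ge(1-\kappa+\kappa/\mu)J^\star$ in the submodular case.*
2. *(Communication rounds) The algorithm uses no communication beyond its single planner call.*

*a) Ratio.* The factor $1-c$ exceeds $(1-c)^2$ for every $0<c<1$. At $c=0.9$, the guarantee rises from $0.01$ to $0.1$. The submodular factor is at least $\max\{1-\kappa,1/\mu\}$, and is strictly larger when $0<\kappa<1$ and $\mu\ge2$.

*b) Benchmark.* Inequality (4) compares with the best plan for the attack that actually occurs. It therefore also gives the ratio $1-c$ for any family of attacks of size at most $\alpha$, and for any distribution over them.

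*c) Cost.* The replicated instance is larger than the original, so its planner may need more time and more rounds. The next theorem uses only the planner of [1], and allows it to be approximate.

**Theorem 2** (Performance of Algorithm 2). *Consider an instance of Problem 1 with total curvature $c$. Suppose single-robot problems are solved exactly. Suppose each $\mathsf P(\mathcal R,0)$ with $|\mathcal R|=k$ is solved within a factor $\eta\in(0,1]$ in at most $\rho$ rounds.*

1. *(Approximation performance) The returned plan satisfies*
$$\underline J(u)\ge\eta(1-\varepsilon)(1-c)J^\star. \tag{6}$$
*If $J$ is submodular, the algorithm stops at its first test, and $\underline J(u)\ge\eta(1-\kappa+\kappa/\mu)J^\star$.*
2. *(Computation) Besides the $n$ initial single-robot calls, it makes at most $1+2\alpha/\varepsilon$ planner calls and $O\big(n(1+\alpha)^2\varepsilon^{-1}\log(2/\varepsilon)\big)$ evaluations of $J$.*
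3. *(Communication rounds) If the network is connected and a robot can evaluate $J$ on trajectories it receives, at most $2n+(1+2\alpha/\varepsilon)(2n+\rho)$ rounds suffice.*

With $\eta=1$ and $\varepsilon<c<1$, inequality (6) strictly improves the bound $(1-c)^2$ using the same subroutine as [1].

### C. Tightness of the bounds

Consider instances with binary inputs, so that each robot has $2^T$ input sequences. A *black-box algorithm* learns about $J$ only from planner calls and at most $2^{T/2}$ evaluations. It may be randomized. An exact planner returns an optimal solution and its value, with its own rule for breaking ties.

**Theorem 3** (Limits on performance). *Fix rational numbers $0<c<1$ and $\varepsilon>0$.*

1. *(Few calls) There is $D=D(c,\varepsilon)$ such that the following holds for every $\alpha$ and all sufficiently large $T$. Suppose a black-box algorithm calls the planner only on problems $\mathsf P(\mathcal R,0)$, and at most $\alpha/D$ times with $|\mathcal R|\ge2$. Then, for some instance of total curvature at most $c$ and some exact planner,*
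$$\mathbb E\,\underline J(u)\le\big((1-c)^2+\varepsilon\big)J^\star.$$
2. *(Any number of calls) For every $\alpha$ and all sufficiently large $T$, allow a black-box algorithm any number of calls on the problems $\mathsf P_m(\mathcal R)$, $m\ge1$. Then, for some submodular instance of curvature at most $c$ and some exact planner,*
$$\mathbb E\,\underline J(u)\le\Big(1-c+\frac{c}{1+\lfloor\sqrt\alpha\rfloor}+\varepsilon\Big)J^\star.$$
3. *(Arbitrary reductions) Let $J_u(\mathcal R)$ be given by a Boolean circuit, and let $\alpha$ be part of the input. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no deterministic polynomial-time algorithm with an NP oracle guarantees $\underline J(u)\ge(1-c+\varepsilon)J^\star$ on all instances of total curvature at most $c$.*

The algorithm of [1] makes one multi-robot call. Part 1 therefore shows that $(1-c)^2$ is tight for that algorithm as $\alpha$ grows, and that the number of calls in Theorem 2 has the right order in $\alpha$.

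Part 2 shows that $1-c$ is the best black-box ratio independent of $\alpha$, even for submodular objectives. It also shows that the submodular ratio $1-\kappa/2$ for $\alpha=1$ is optimal in this model.

An NP oracle can solve any attack-free problem whose objective is given by a circuit. Part 3 thus also covers planners applied to arbitrary polynomial-size modifications of the instance.

## V. Concluding Remarks & Future Work

With an exact attack-free planner, the best guarantee for Problem 1 that depends only on total curvature is $1-c$, in the senses of Theorem 3. One call on a replicated target attains it. For fixed $\varepsilon$, $O(1+\alpha)$ multi-robot calls on the original target come within a factor $1-\varepsilon$ of it.

We do not determine the best ratio for each fixed $\alpha$, and we do not claim that the term $\kappa/\mu$ is optimal in general. The hard instances use specially constructed objectives, so better bounds may hold for the mean square error itself. An experimental comparison of the algorithms also remains to be done.

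## Appendix A. Preliminary Lemmas

**Lemma 1.** *If $\mathcal X$ is disjoint from both $\mathcal A$ and $\mathcal B$, then $J_u(\mathcal X\mid\mathcal A)\ge(1-c)J_u(\mathcal X\mid\mathcal B)$.*

*Proof.* For $i\in\mathcal X$, inequality (3) gives
$$J_u(i\mid\mathcal A\cup\mathcal X_{<i})\ge(1-c)J_u(i\mid\mathcal B\cup\mathcal X_{<i}).$$
Sum over $i\in\mathcal X$. Both sums telescope. ∎

**Lemma 2.** *Let $J$ be submodular, and let $\mathcal R$ be the disjoint union of at most $m$ nonempty sets $\mathcal R_j$. Then*
$$J_u(\mathcal R)\ge\Big(1-\kappa+\frac\kappa m\Big)\sum_jJ_u(\mathcal R_j).$$

*Proof.* Number the sets so that $\mathcal R_1$ has the largest value, and add them one at a time. Lemma 1 with $\mathcal B=\emptyset$ gives
$$J_u(\mathcal R)\ge J_u(\mathcal R_1)+(1-\kappa)\sum_{j\ge2}J_u(\mathcal R_j)=\kappa J_u(\mathcal R_1)+(1-\kappa)\sum_jJ_u(\mathcal R_j).$$
Finally, $J_u(\mathcal R_1)\ge\frac1m\sum_jJ_u(\mathcal R_j)$. ∎

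**Lemma 3.** *Let $w^0\le w^1\le\dots\le w^N$ be vectors in $\mathbb R^{\mathcal V}$. Let $\mathcal R_t$ index $k$ smallest entries of $w^t$, and put $\sigma_t=w^t(\mathcal R_t)$. Suppose $\sigma_0<\theta$ and $w^{t+1}(\mathcal R_t)\ge\theta$ for all $t<N$. If $N\ge2\alpha+1$, then*
$$\theta-\sigma_N\le(\theta-\sigma_0)/2.$$

*Proof.* Put $\delta=(\theta-\sigma_0)/2$ and suppose that $\sigma_N-\sigma_0<\delta$. We show that $N\le2\alpha$. Let $\lambda=w^N_j$ be the largest entry of $w^N$ on $\mathcal R_N$, with $j\in\mathcal R_N$, and define
$$G_t=\sum_{i\in\mathcal V}\min\{w_i^t,\lambda\}.$$

The entries in $\mathcal R_N$ together contribute at most $\sigma_N-\sigma_0<\delta$ to $G_N-G_0$. For $i\notin\mathcal R_N$,
$$\sigma_0\le w^0\big((\mathcal R_N\setminus\{j\})\cup\{i\}\big)\le\sigma_N-\lambda+w_i^0,$$
so $\lambda-w_i^0<\delta$. Each of these $\alpha$ entries thus contributes less than $\delta$. Hence
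$$G_N-G_0<(\alpha+1)\delta. \tag{7}$$

Both $\sigma_t$ and the $k$-th smallest entry of $w^t$ are non-decreasing in $t$. Step $t$ therefore adds at least $\theta-\sigma_t>\delta$ in total to the entries in $\mathcal R_t$, each of which is at most $\lambda$ beforehand. So the step either lifts an entry above $\lambda$ or increases $G_t$ by more than $\delta$.

The first case occurs at most $\alpha$ times, since at most $\alpha$ entries of $w^N$ exceed $\lambda$. The second occurs at most $\alpha$ times, by (7) and because $G_t$ never decreases. ∎

## Appendix B. Proof of Theorem 1

Let $(u,\Pi)$ be optimal for $\mathsf P_{\alpha+1}(\mathcal V)$, and fix $\mathcal R$ with $|\mathcal R|\ge n-\alpha$.

Construct another solution as follows. The robots in $\mathcal R$ form one group and follow an optimal plan for $\mathsf P(\mathcal R,0)$. The other robots keep their inputs and form the nonempty groups $\mathcal S\setminus\mathcal R$, $\mathcal S\in\Pi$. At most $\alpha$ robots lie outside $\mathcal R$, so there are at most $\alpha+1$ groups and the solution is feasible. Optimality gives
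$$\mathrm{OPT}(\mathcal R)+\sum_{\mathcal S\in\Pi}J_u(\mathcal S\setminus\mathcal R)\le\sum_{\mathcal S\in\Pi}J_u(\mathcal S).$$

Let $\mathcal S_1,\dots,\mathcal S_r$ be the groups that meet $\mathcal R$, and put $\mathcal R_j=\mathcal R\cap\mathcal S_j$. The last inequality becomes
$$\mathrm{OPT}(\mathcal R)\le\sum_{j=1}^rJ_u(\mathcal R_j\mid\mathcal S_j\setminus\mathcal R). \tag{8}$$
By telescoping and Lemma 1,
$$J_u(\mathcal R)=\sum_{j=1}^rJ_u(\mathcal R_j\mid\mathcal R_1\cup\dots\cup\mathcal R_{j-1})\ge(1-c)\sum_{j=1}^rJ_u(\mathcal R_j\mid\mathcal S_j\setminus\mathcal R).$$
Together with (8), this proves (4).

If $J$ is submodular, (8) implies $\mathrm{OPT}(\mathcal R)\le\sum_jJ_u(\mathcal R_j)$. Since $r\le\min\{1+\alpha,|\mathcal R|\}$, Lemma 2 gives (5).

For the bounds on $\underline J(u)$, take a worst-case surviving set of size $k$ and apply (1). Part 2 holds because step 2 needs no communication. ∎

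## Appendix C. Proof of Theorem 2

### A. Proof of part 1 (approximation performance)

Termination is proved in part 2. The benchmark $Z$ is always a value returned by the planner for some set of $k$ robots. By (1), $Z\ge\eta J^\star$.

The weights are reset whenever the plan changes. At every test, therefore, each $w_i$ equals $J_u(i\mid\mathcal B_i)$ for the current plan and some set $\mathcal B_i\not\ni i$. At termination, every set $\mathcal K$ of $k$ robots has $w(\mathcal K)\ge(1-\varepsilon)Z$. By (3),
$$J_u(\mathcal K)=\sum_{i\in\mathcal K}J_u(i\mid\mathcal K_{<i})\ge(1-c)\,w(\mathcal K)\ge(1-c)(1-\varepsilon)Z.$$
This proves (6).

Now let $J$ be submodular. At the first test, $w_i=J_u(i)=q_i$ for $i\in\mathcal L$, while $w_i\le J_u(i)\le q_i$ for $i\notin\mathcal L$. The sum of the $k$ smallest weights is thus $w(\mathcal V\setminus\mathcal L)=Z$, and the algorithm stops.

Let $|\mathcal K|=k$. The sets $(\mathcal V\setminus\mathcal L)\setminus\mathcal K$ and $\mathcal K\cap\mathcal L$ have equal size. Submodularity and the choice of $\mathcal L$ give
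$$Z\le J_u(\mathcal K\setminus\mathcal L)+\sum_{i\in(\mathcal V\setminus\mathcal L)\setminus\mathcal K}J_u(i)\le J_u(\mathcal K\setminus\mathcal L)+\sum_{i\in\mathcal K\cap\mathcal L}J_u(i).$$
The sets in the last expression split $\mathcal K$ into at most $\mu$ nonempty parts. Lemma 2 gives $J_u(\mathcal K)\ge(1-\kappa+\kappa/\mu)Z$. ∎

### B. Proof of part 2 (computation)

*Planner calls.* The partition always contains a group of size $k$, so it has at most $\alpha+1$ groups. Define
$$\Psi=\sum_{\mathcal S\in\Pi}\min\{1,J_u(\mathcal S)/Z\},$$
with every term equal to $1$ if $Z=0$. Initially $\Psi\ge1$, and always $\Psi\le\alpha+1$.

Consider an execution of step 5, and let $u,\Pi,Z,\ell$ refer to the state before it. The test failed and the weights are nonnegative, so $Z>0$. Afterwards, the new group $\mathcal R$ contributes $1$ to the potential. The other robots keep their inputs and the benchmark does not increase. Hence the remainder of an old group $\mathcal S$ contributes at least
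$$\min\Big\{1,\frac{J_u(\mathcal S\setminus\mathcal R)}Z\Big\}\ge\min\Big\{1,\frac{J_u(\mathcal S)}Z\Big\}-\frac{J_u(\mathcal S)-J_u(\mathcal S\setminus\mathcal R)}Z.$$
This also holds for an empty remainder, which contributes $0$.

Summing over the groups, $\Psi$ increases by at least $1-\ell(\mathcal R)/Z>\varepsilon/2$. So step 5 runs at most $2\alpha/\varepsilon$ times. Step 1 makes one further call.

*Evaluations.* Between regroupings, $u$, $\Pi$ and $Z$ are fixed. Put $\theta=(1-\varepsilon/2)Z$. The marginal values computed in step 4 telescope within each group and sum to $\ell(\mathcal R)$. Each update therefore leaves $w(\mathcal R)\ge\theta$ for the set just updated.

The gap between $\theta$ and the sum of the $k$ smallest weights starts at no more than $Z$. The test succeeds once this gap is at most $\varepsilon Z/2$. By Lemma 3, every $2\alpha+1$ updates at least halve a positive gap. So there are at most $(2\alpha+1)\lceil\log_2(2/\varepsilon)\rceil$ consecutive updates. Each pass through steps 2–4 uses $O(n)$ evaluations, which gives the stated total. ∎

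### C. Proof of part 3 (communication rounds)

Selecting $\mathcal L$ takes at most $2n$ rounds, as in [1]. Each subsequent planner call takes at most $\rho$ rounds. After it, one robot collects the trajectories, runs steps 2–4 locally, and announces either termination or the next set $\mathcal R$. Collection and announcement take at most $n$ rounds each. The bound follows from part 2. ∎

## Appendix D. Proof of Theorem 3

### A. Two preliminary observations

*Realizing an objective.* Any function of the active robots and their binary input sequences can be written as an objective in the model of Section II. Take a static target in $\mathbb R^n$ with prior covariance $I$. Let the state $x_{i,t}\in\{0,1\}$ be robot $i$'s latest input. Let the robot measure coordinate $i$ with noise variance $1/(1+x_{i,t})$.

At time $t$, the $i$-th diagonal entry of the inverse covariance increases by $1+x_{i,t}$ if $i$ is active, and by $0$ otherwise. The covariances thus determine the active set and its inputs. We may therefore specify $J_u(\mathcal R)$ directly.

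*Hiding a plan.* Reserve $k$ fixed input sequences. Give each robot a *secret* sequence, drawn independently and uniformly from the other $2^T-k$. A secret is *disclosed* once the planner returns it for its robot.

**Lemma 4.** *Suppose $J_u(\mathcal R)$ depends on the secrets only through which robots in $\mathcal R$ follow their own secret. Suppose the planner assigns each robot a group, and either a reserved sequence or its secret, by a rule that depends only on the query. Then the probability that a black-box algorithm's output gives some robot its undisclosed secret is at most*
$$\gamma_T=\frac{n\,(2^{T/2}+1)}{2^T-k}.$$

*Proof.* Consider a modified run in which each evaluation is answered as though no robot followed an undisclosed secret. Fix a robot $i$, the algorithm's random bits, and all other secrets. Until the secret of $i$ is disclosed, the modified run does not depend on it. In that period the algorithm names at most $2^{T/2}+1$ sequences for $i$, counting its output. It names the secret with probability at most $(2^{T/2}+1)/(2^T-k)$.

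Take a union bound over $i$. Outside the resulting event, the real and modified runs coincide and the output contains no undisclosed secret. ∎

In parts 1 and 2, neither $n$ nor $k$ depends on $T$, so $\gamma_T\to0$. We bound the expectation of $\underline J(u)/J^\star\le1$ over random secrets. Some fixed choice of secrets then satisfies the same bound.

### B. Proof of part 1 (few calls)

Put $\beta=1-c$. Choose $\delta>0$ and an integer $k\ge2$, depending only on $c$ and $\varepsilon$, such that
$$\frac{(1+\delta)(1+(k-1)\beta)}{1+(k-1)/\beta}\le\beta^2+\frac\varepsilon2. \tag{9}$$
Let $n=\alpha+k$ and $D=k(2+1/\delta)$. For $t\ge1$, define
$$(a_t,b_t)=\begin{cases}\big((1+\delta)\beta,\ 1/\beta\big),&2\le t\le k,\\ (1+\delta,\ 1),&\text{otherwise.}\end{cases}$$
If exactly $s$ robots in $\mathcal R$ follow their secrets, set
$$J_u(\mathcal R)=\sum_{t=1}^{|\mathcal R|-s}a_t+\sum_{t=1}^sb_t.$$
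Under a fixed plan, the marginal values of a robot all lie in $\{(1+\delta)\beta,1+\delta\}$ or all lie in $\{1,1/\beta\}$. So $J$ is monotone and has total curvature at most $c$.

On query $\mathcal R$, the planner picks the smallest optimal $s$. It gives the first $s$ robots their secrets and gives the others a fixed reserved sequence. For a single robot, $s=0$, since $a_1>b_1$.

We claim that always $s\le D$. Otherwise, move $s-k$ robots off their secrets. The second sum falls by $s-k$, and the first rises by at least $(1+\delta)(s-2k)$. The net gain is at least $\delta(s-2k)-k>0$, contradicting optimality.

The algorithm's calls therefore disclose at most $\alpha$ secrets. By Lemma 4, with probability at least $1-\gamma_T$, its output has at least $k$ robots off their secrets. The attacker can leave exactly $k$ of these, and their value is the numerator in (9). The plan in which every robot follows its secret shows that $J^\star$ is at least the denominator. The expected ratio is at most $\beta^2+\varepsilon/2+\gamma_T$, which suffices for large $T$. ∎

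### C. Proof of part 2 (any number of calls)

Let $k=1+\lfloor\sqrt\alpha\rfloor$ and $n=\alpha+k$. Then $n\ge(k-1)^2+k>k(k-1)$.

Label each robot according to its inputs. A robot following the $j$-th reserved sequence has label $j\in\{1,\dots,k\}$. A robot following its secret has a private label, distinct from all others. Any other robot has label $1$. Set
$$J_u(\mathcal R)=(1-c)|\mathcal R|+c\min\{k,\ \text{number of distinct labels in }\mathcal R\}.$$
For each plan, this is a modular function plus a truncated coverage function. It is submodular, and its marginal values lie in $[1-c,1]$. If every robot follows its secret, any $k$ survivors have value $k$. Thus $J^\star=k$.

The value of $\mathsf P_m(\mathcal R)$ is at most $(1-c)|\mathcal R|+c\min\{|\mathcal R|,mk\}$. The planner attains this by giving the first $\min\{|\mathcal R|,mk\}$ robots distinct pairs of a copy and a reserved sequence. The remaining robots receive one fixed such pair. This planner discloses no secrets.

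By Lemma 4, with probability at least $1-\gamma_T$, the output uses only the labels $1,\dots,k$. Since $n>k(k-1)$, some $k$ robots then share a label, and their value is $(1-c)k+c$. The expected ratio is at most $1-c+c/k+\gamma_T$. ∎

### D. Proof of part 3 (arbitrary reductions)

We use two known results.

- For a Boolean formula $\varphi$, deciding whether $\exists\xi\in\{0,1\}^p\ \forall\zeta\in\{0,1\}^p:\varphi(\xi,\zeta)$ is $\Sigma_2^{\mathrm P}$-complete [18].
- Given $N$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $p$ passing through more than $\sqrt{2pN}$ of them. This takes deterministic time polynomial in $N$, $p$ and $q$ [17].

*Construction.* Fix an integer $h>1/\varepsilon$. Given $\varphi$, put $b=4ph$ and $k=hb$, and choose a prime $q$ with $k^2\le q\le2k^2$. Let $\mathcal V=\mathbb F_q^2$, $\alpha=q^2-k$ and $T=p$. Each robot chooses a string $\xi\in\{0,1\}^p$.

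For $\zeta\in\{0,1\}^p$ and $a\in\mathbb F_q$, define the curve
$$\mathcal C_{\zeta,a}=\Big\{\Big(z,\ a+\sum_{l=1}^p\zeta_lz^l\Big):z\in\mathbb F_q\Big\}.$$
Call it *bad for $\xi$* if $\varphi(\xi,\zeta)$ is false. With an empty minimum read as $+\infty$, set
$$g_\xi(\mathcal S)=\min\Big\{k,\ |\mathcal S|,\ \min_{\mathcal C\text{ bad for }\xi}\big(b+|\mathcal S\setminus\mathcal C|\big)\Big\}.$$
Let $\mathcal R_\xi$ be the set of robots in $\mathcal R$ that choose $\xi$, and define
$$J_u(\mathcal R)=(1-c)|\mathcal R|+c\max_\xi g_\xi(\mathcal R_\xi).$$

Pointwise minima and maxima preserve the property that all marginal values lie in $[0,1]$. Hence the marginal values of $J_u$ lie in $[1-c,1]$. The objective is normalized and monotone, and has total curvature at most $c$.

*Evaluation.* Only strings chosen by some robot need to be considered. A curve $\mathcal C$ affects $g_\xi(\mathcal S)$ only if $b+|\mathcal S\setminus\mathcal C|<\min\{k,|\mathcal S|\}$. With $t=|\mathcal S\cap\mathcal C|$, this implies $t>b$ and $|\mathcal S|<t+k<2ht$. Therefore
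$$2p|\mathcal S|<4pht=bt<t^2.$$
List decoding finds all such curves. For each listed polynomial, check that its nonconstant coefficients are binary, read off $\zeta$, and evaluate $\varphi(\xi,\zeta)$. So $J$ is computable in polynomial time, and a circuit for it can be built in polynomial time.

*True instances.* Suppose $\varphi(\xi,\zeta)$ holds for some $\xi$ and all $\zeta$. No curve is bad for $\xi$. If all robots choose $\xi$, any $k$ survivors have value $k$. Hence $J^\star\ge k$.

*False instances.* Take any plan. If it uses at least $k$ different strings, leave $k$ robots with distinct strings. Then $\max_\xi g_\xi(\mathcal R_\xi)\le1\le b$.

Otherwise, some string $\xi$ is chosen by at least $q^2/k\ge kq$ robots. Choose $\zeta$ with $\varphi(\xi,\zeta)$ false. The $q$ curves $\mathcal C_{\zeta,a}$ partition $\mathcal V$, so one of them contains at least $k$ of these robots. Leave exactly $k$ of those. They all choose $\xi$ and lie on a bad curve, so the maximum is again at most $b$.

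In both cases the attacker holds the plan to at most $(1-c)k+cb$. Therefore
$$J^\star\le(1-c)k+cb<(1-c+\varepsilon)k.$$

*Conclusion.* Suppose the algorithm in the statement existed. Its output would satisfy $\underline J(u)\ge(1-c+\varepsilon)k$ exactly on the true instances. One more NP query decides whether some attack violates this inequality. Hence $\Sigma_2^{\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$. ∎
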